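# A Sharp Dichotomy between Deep Ensembles and Generalised Bayesian Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which regularisers allow gradient descent over probability measures to solve the convex problem posed by generalised variational inference. We work on a torus of dimension $J$ and treat every $f$-divergence with a smooth generator satisfying $f''>0$, with or without a smooth kernel penalty, as well as kernel penalties alone. For $J\ge3$, the Wasserstein gradient flow reaches the global minimum for all losses if and only if
$$f'(0+)=-\infty\qquad\text{and}\qquad\int_1^\infty\big(f'(\infty)-f'(s)\big)^{J/2}\,ds=\infty .$$
Equivalently, every generalised posterior must have the same null sets as the prior. For $J\le2$, the first condition alone decides. All regularisers that fail the test reproduce deep ensembles: for Morse losses, their flows approach the unregularised one as the regularisation weight vanishes, uniformly over an infinite time horizon. For regularisers that pass it and satisfy a growth condition, we prove an Arrhenius law for the convergence time, with $(f')^{-1}$ in place of the exponential.

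## 1 Introduction

A deep ensemble trains a model repeatedly from random initialisations (Lakshminarayanan et al., 2017). It therefore weights each local minimum by the initial mass of its basin. A generalised Bayesian posterior instead balances the expected loss against a divergence from a prior (Knoblauch et al., 2022).

Wild et al. (2023) placed both procedures in one framework. They lift the loss to probability measures, add a convex regulariser, and follow the Wasserstein gradient flow (WGF). Without a regulariser, this is a deep ensemble. With a Kullback–Leibler (KL) term, it converges to the global minimiser under suitable assumptions. The appeal of the framework is that other regularisers also convexify the problem, and each yields a new algorithm. Whether these algorithms converge is less clear. Wild et al. left the question open already for the maximum mean discrepancy (MMD).

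This paper answers the question for a class that contains all their algorithms and most divergences used in generalised variational inference (GVI). An explicit test on the divergence separates two behaviours. Either the flow solves every problem it is given, or under weak regularisation it stays close to a deep ensemble for all time. The test does not involve the kernel, but it does involve the dimension. The squared Hellinger distance, for example, passes it with four parameters and fails it with five.

Section 2 describes the setting and earlier work. Section 3 states the classification, the dichotomy and the convergence times, and Section 4 applies them to common regularisers. Proofs are in the appendices.

## 2 Regularised lifting and its gradient flow

Let $\Theta$ be a flat torus of dimension $J$ and arbitrary side length. A *loss* is a smooth function $\ell:\Theta\to\mathbb R$. The prior $P$ has a smooth positive density $p$, and an *initialisation* $Q_0$ is any probability measure with a smooth positive density.

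For $\lambda>0$ and a probability measure with Lebesgue decomposition $Q=uP+Q^\perp$, let
$$L(Q)=\int\ell\,dQ+\lambda D(Q),\qquad D(Q)=D_f(Q,P)+\int\psi\,dQ+\frac12\iint\kappa\,dQ\,dQ, \tag{1}$$
where
$$D_f(Q,P)=\int f(u)\,dP+f'(\infty)\,Q^\perp(\Theta).$$
Here $\psi$ is smooth, and $\kappa$ is a smooth, symmetric, positive semi-definite kernel. The generator $f\in C^\infty(0,\infty)$ is normalised by $f(1)=f'(1)=0$. We assume that either $f''>0$ everywhere or $f\equiv0$.

The objective $L$ is convex and weakly lower semi-continuous, so it has minimisers. We call them **generalised posteriors**. The WGF of $L$ is the curve $Q_t=u_tP$ solving
$$\partial_tu=\operatorname{div}_P\!\big(u\,\nabla(V_t+\lambda f'(u))\big),\qquad V_t=\ell+\lambda\psi+\lambda\int\kappa(\cdot,\theta')\,dQ_t(\theta'), \tag{2}$$
where $\operatorname{div}_PX=p^{-1}\nabla\cdot(pX)$. This equation has a global smooth positive solution (Appendix A).

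### 2.1 One class with many regularisers

Taking $\psi=-\int\kappa(\cdot,\theta')\,dP(\theta')$ turns the last two terms of $D$ into $\frac12\mathrm{MMD}(Q,P)^2$, up to a constant. The four algorithms of Wild et al. (2023) arise by switching this term and the KL term on or off. In particular, MMD without KL gives their **deep repulsive ensembles**.

Separable Bregman divergences from a smooth positive density, such as the density power divergence, are also of the form (1). For these, $P$ is uniform and the linear part is absorbed into $\psi$.

### 2.2 Earlier convergence results

**Linear diffusion.** With KL regularisation, (2) is a mean-field Langevin dynamics. Its global convergence is known (Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). The exponential time scale of Langevin diffusions at low temperature is classical (Holley et al., 1989).

**Nonlinear diffusion.** Entropy methods give convergence for uniformly convex potentials (Otto, 2001; Carrillo et al., 2001). Closest to our aim, Bolte et al. (2022) proposed general entropies with $f'(0+)=-\infty$ for non-convex optimisation. They proved convergence on the circle for a power-like family, with constants polynomial in the inverse temperature. The idea that nonlinear diffusion can avoid exponential time scales appears there. Lenzi et al. (2001) derived a modified Arrhenius law formally, for power laws in one dimension.

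**Obstructions.** Both mechanisms behind our negative results are known for power laws. Slow diffusion has many steady states in a double well (see e.g. Carrillo et al., 2015). Fast diffusion below the exponent $1-2/J$ does not spread point masses (Brezis and Friedman, 1983), and radial potentials can create such masses in infinite time (Carrillo et al., 2022, 2023). We show that these are the only obstructions, and we locate their exact thresholds for general $f$, without symmetry and in the presence of interactions.

**Kernel flows.** Work on MMD flows (Arbel et al., 2019; Chizat et al., 2026) concerns the case $\ell=0$. It includes singular kernels, which we do not treat.

## 3 Convergence in the space of probability measures

### 3.1 The classification: Two tests on the generator

**Definition 1.** The regulariser $D$ is **reliable** if $L(Q_t)\to\min L$ as $t\to\infty$, for every loss, every $\lambda>0$ and every initialisation.

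Consider the conditions
$$\text{(V)}\quad f'(0+)=-\infty,\qquad\qquad\text{(C)}\quad\int_1^\infty\big(f'(\infty)-f'(s)\big)^{J/2}ds=\infty .$$
Condition (C) holds by convention if $f'(\infty)=\infty$. Informally, (V) prevents a vacuum from forming between two wells. Condition (C) prevents the mass in a well from condensing onto a point.

**Theorem 1.** *For $J\ge3$, the following are equivalent.*

1. *$D$ is reliable.*
2. *Conditions (V) and (C) hold.*
3. *For every loss and every $\lambda>0$, every generalised posterior has the same null sets as $P$.*

*For $J\le2$, $D$ is reliable if and only if (V) holds. In every dimension, (V) and (C) imply that the generalised posterior $u^*P$ is unique, and that $L(Q_t)-\min L$ and $\|u_t-u^*\|_{L^2(P)}$ decay exponentially.*

Property 3 holds automatically for Bayes' rule with a positive likelihood, whereas GVI is free to abandon it. For $J\ge3$, a regulariser that abandons it for even one loss has a WGF that fails on some loss.

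### 3.2 Unreliable regularisers: Deep ensembles

Let $\varphi^t$ be the flow of $-\nabla\ell$. The deep ensemble at time $t$ has law $Q_t^{\rm DE}=\varphi^t_\#Q_0$. Call $\ell$ *Morse* if all its critical points are non-degenerate; such losses are open and dense.

A Morse loss has finitely many local minima $m_i$. By the stable manifold theorem, their basins $\Theta_i$ cover $\Theta$ up to a null set. Hence $Q_t^{\rm DE}\to\sum_iQ_0(\Theta_i)\delta_{m_i}$, as in Theorem 1 of Wild et al. (2023). The excess loss of this limit is
$$\varepsilon_0=\sum_iQ_0(\Theta_i)\,\ell(m_i)-\min\ell ,$$
which is positive as soon as one local minimum is not global.

When $f''>0$, let $g$ be the inverse of $f'$. We extend it by $0$ below $f'(0+)$ and by $\infty$ above $f'(\infty)$.

**Theorem 2.** *Fix a Morse loss and an initialisation, and let $Q_t^\lambda$ solve (2).*

*(a) If (V) fails, or if $J\ge3$ and (C) fails, then*
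$$\lim_{\lambda\to0}\ \sup_{t\ge0}\ W_2\big(Q^\lambda_t,Q_t^{\rm DE}\big)=0 .$$

*(b) If (V) holds, there is $c>0$ such that the same limit holds with the supremum restricted to $t\le t_\lambda$, whenever $t_\lambda\,g(-c/\lambda)\to0$.*

Together, the two theorems give the dichotomy in the title. If $D$ is reliable and we let $t\to\infty$ and then $\lambda\to0$, the initialisation is forgotten and all mass goes to global minima. If $D$ is unreliable, the same limits return exactly the deep ensemble.

An unreliable regulariser thus fails, for all small $\lambda$, on *every* Morse loss with a non-global local minimum and from *every* initialisation. Small $\lambda$ is the usual statistical regime, since $\lambda=1/n$ for a loss averaged over $n$ observations.

### 3.3 Reliable regularisers: An Arrhenius law

Define the convergence time
$$T_\varepsilon(\lambda)=\inf\{t:L(Q_t^\lambda)-\min L\le\varepsilon\}.$$
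Theorem 2 bounds it from below. We match this bound under a growth condition that is slightly stronger than (C):

**(G)** There are $\beta\in(1-2/J,1]$ and $c_0>0$ such that $f''(s)\ge c_0(s/k)^{\beta-2}f''(k)$ whenever $0<k\le\min(s,1)$.

**Theorem 3.** *Let $J\ge3$ and assume (V) and (G). Fix a Morse loss, an initialisation and $0<\varepsilon<\varepsilon_0$. There are $0<c<C$ such that, for all small $\lambda$,*
$$\frac{c}{g(-c/\lambda)}\ \le\ T_\varepsilon(\lambda)\ \le\ \frac{C}{g(-C/\lambda)}\left(1+\log\frac{g(-c/\lambda)}{g(-C/\lambda)}\right)^{C}.$$
*The lower bound does not need (G).*

For KL, $g=\exp$, and we recover $\log T_\varepsilon\asymp1/\lambda$. If $g$ decays like a power, the logarithm is bounded and the two bounds have the same order.

## 4 Examples

The $\alpha$-divergence has $f'(s)=(s^{\alpha-1}-1)/(\alpha-1)$. Every row of the following table remains valid after adding a smooth kernel penalty.

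| Divergence $D_f$ | Reliable exactly when | $T_\varepsilon$ for small $\lambda$ and $J\ge3$ |
|---|---|---|
| none | never | $\infty$ |
| $\chi^2$, Le Cam, $\alpha>1$ | never | $\infty$ |
| KL | always | $\log T_\varepsilon\asymp1/\lambda$ |
| $0<\alpha<1$ | $J\le2/(1-\alpha)$ | $\asymp\lambda^{-1/(1-\alpha)}$ if $J<2/(1-\alpha)$ |
| squared Hellinger | $J\le4$ | $\asymp\lambda^{-2}$ if $J=3$ |
| reverse KL, Jensen–Shannon | $J\le2$ | $\infty$ |

**Deep repulsive ensembles.** Wild et al. (2023, Appendix F) asked whether a condition on $Q_0$, such as having a density, guarantees convergence under MMD regularisation alone. By the first row, no smooth positive initial density does, whichever smooth kernel is used. This is the most elementary case of Theorem 2.

**Bounded divergences.** Mildner et al. (2025) show that bounded divergences make GVI robust to a misspecified prior. The bounded examples in the table are all unreliable for $J\ge5$. Boundedness and reliability are nevertheless compatible. The generator with
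$$f'(s)=\frac{\log s}{1+\log(1+s)}$$
has $f''>0$ and $D_f\le f(0+)+f'(\infty)\le2$. It satisfies (V) and (C) in every dimension.

**Rényi divergences.** These are standard in GVI but are not of the form (1). Our proofs extend to the orders in $(0,1)$, for which they are convex.

**Proposition 4.** *The Rényi divergence of order $\alpha\in(0,1)$ is reliable if and only if $J\le2/(1-\alpha)$.*

## 5 Conclusion

For the regularisers in (1), the behaviour of $f'$ at zero and at infinity decides whether infinite-dimensional gradient descent computes a generalised posterior or stays near a deep ensemble. Convexity does not decide it, and smooth repulsion cannot change the outcome. Under (G), the inverse of $f'$ also sets the convergence time.

These results concern the exact flow on a compact parameter space, and their constants depend on the dimension. They do not bound the number of particles needed to simulate the flow. Non-smooth generators, singular kernels and unbounded parameter spaces are not covered.

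## A Basic properties of the flow

Write $\Delta_P=\operatorname{div}_P\nabla$ and
$$\Phi(s)=sf'(s)-f(s)=\int_1^sxf''(x)\,dx .$$
Equation (2) becomes
$$\partial_tu=\lambda\Delta_P\Phi(u)+\operatorname{div}_P(u\nabla V_t). \tag{3}$$
Since $Q_t$ is a probability measure, $\|V_t-\ell\|_{C^2}\le C\lambda$. Fix $K\ge1$ with $|\Delta_PV_t|\le K$. It can be chosen independently of $t$, of $Q_0$ and of $\lambda\le1$.

**Existence.** The maximum principle gives
$$e^{-Kt}\min u_0\le u_t\le e^{Kt}\max u_0. \tag{4}$$
On a bounded time interval, we may therefore modify $\Phi$ outside a compact subset of $(0,\infty)$ to make (3) uniformly parabolic. Classical theory (Ladyženskaja et al., 1968, Chapter V) gives a unique smooth positive solution for a prescribed drift. The usual fixed-point argument in $V_t$ then solves (2); see Carrillo et al. (2023, Section 3). For $f\equiv0$, one uses characteristics instead.

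Two smooth positive solutions of (3) with the same $V_t$ remain ordered, because their difference solves a linear parabolic equation.

**Dissipation.** With $\mu_t=V_t+\lambda f'(u_t)$, integration by parts gives
$$\frac{d}{dt}L(Q_t)=-\int u_t|\nabla\mu_t|^2\,dP. \tag{5}$$

**The minimal value.** Applying the Markov kernel $e^{\tau\Delta_P}$ to any $Q$ produces a bounded density. It does not increase $D_f(\cdot,P)$, by the data processing inequality, and the other terms of $L$ converge as $\tau\to0$. Thus $\min L$ is the infimum of $L$ over bounded densities.

Also, $\min L\to\min\ell$ as $\lambda\to0$. Indeed, $D$ is bounded below, and it is finite at smooth positive densities concentrated near a minimiser of $\ell$.

**Isoperimetry.** We use the Poincaré and Sobolev inequalities for $P$. With $\sigma(s)=\min(s,1-s)$, we also use the isoperimetric inequality on the torus: for smooth sets $E$ with $0<P(E)<1$,
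$$\int_{\partial E}p\,d\mathcal H^{J-1}\ge c_I\,\sigma(P(E))^{1-1/J}. \tag{6}$$
Put $A=K/c_I^2$.

## B Bounds that are uniform in time

In this section $f''>0$. We compare $u_t$ with a one-dimensional profile, following the method of mass comparison (Talenti, 1976; Vázquez, 2006). Define
$$\Gamma(s)=\int_0^s\sigma(x)^{2/J-1}dx,\qquad 0\le s\le1 .$$
Then $\Gamma(1)<\infty$, and $\Gamma(s)=\frac J2s^{2/J}$ for $s\le\frac12$.

For $\xi>0$, let $a_\xi$ be the largest real $a\le f'(\infty)$ with $\int_0^1g(a-\xi\Gamma(s))\,ds\le1$. Set
$$v_\xi(s)=g(a_\xi-\xi\Gamma(s)).$$

**Lemma 1.** *The number $a_\xi$ exists and is non-negative. Moreover:*

1. *If $a_\xi<f'(\infty)$, then $\int_0^1v_\xi=1$. Under (C), $a_\xi<f'(\infty)$ for every $\xi$.*
2. *If (C) fails, then $\int_0^1v_\xi\to0$ as $\xi\to\infty$.*
3. *As $\xi\to\infty$, $a_\xi/\xi\to0$ and $v_\xi(s)\to0$ for each $s>0$.*

*Proof.* The function $I(a)=\int_0^1g(a-\xi\Gamma)$ is non-decreasing, with $I(0)\le1$. It is finite and continuous for $a<f'(\infty)$. If $f'(\infty)=\infty$, it tends to infinity. Otherwise, monotone convergence gives $I(a)\to I(f'(\infty))$ as $a\uparrow f'(\infty)$. In the latter case, for all large $k$,
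$$\big|\{s:g(f'(\infty)-\xi\Gamma(s))>k\}\big|=\left(\frac{2(f'(\infty)-f'(k))}{J\xi}\right)^{J/2}.$$
So $I(f'(\infty))$ is infinite exactly when (C) holds. This proves existence and claim 1.

Claim 2 follows by dominated convergence from $v_\xi\le g(f'(\infty)-\xi\Gamma)$.

Finally, $v_\xi$ is non-increasing, so $v_\xi(s)\le1/s$. Hence $a_\xi\le f'(1/s)+\xi\Gamma(s)$ for every $s>0$. This gives $a_\xi/\xi\to0$, and therefore $a_\xi-\xi\Gamma(s)\to-\infty$. ∎

Define
$$N(t,k)=\int(k-u_t)_+\,dP,\qquad\bar N(k)=\int_0^1(k-v_\xi(s))_+\,ds .$$

**Lemma 2.** *If $\lambda\xi\ge A$ and $N(0,\cdot)\le\bar N$, then for all $t\ge0$,*
$$a_\xi-\xi\Gamma(1)\le f'(u_t)\le a_\xi. \tag{7}$$
*For each initialisation, $N(0,\cdot)\le\bar N$ holds for all sufficiently large $\xi$.*

*Proof.* Since $\bar N(k)\ge(k-1)_+$, the inequality $N(t,k)\le\bar N(k)$ is automatic unless $\min u_t<k<\max u_t$. For such $k$ at time zero, and any $s\in(0,1)$,
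$$N(0,k)\le k-\min u_0,\qquad\bar N(k)\ge k-s\max u_0-v_\xi(s).$$
Taking $s$ small and then $\xi$ large proves the last assertion.

We now show that $N\le\bar N$ persists. Suppose it does not. By (4) and continuity, for some $\epsilon>0$ the function $N(t,k)-\bar N(k)-\epsilon(1+t)$ first reaches zero at a point $(t_0,k_0)$ with $t_0>0$. Write $u=u_{t_0}$ and $s_0=P(u>k_0)$. Then $\min u<k_0<\max u$, so $0<s_0<1$.

**Step 1: Derivatives in $k$.** The function $\bar N$ is $C^1$ on $(0,\infty)$, with $\bar N'=1-S$ and $S(k)=|\{v_\xi>k\}|$. Up to a constant, it touches the convex function $N(t_0,\cdot)$ from above at $k_0$. The latter is therefore differentiable at $k_0$. This means that $P(u=k_0)=0$ and $S(k_0)=s_0$.

Near $k_0$ we have $\xi\Gamma(S(k))=a_\xi-f'(k)$, so
$$\bar N''(k_0)=f''(k_0)\,\sigma(s_0)^{1-2/J}/\xi .$$
Let $\eta_h(x)=(h-|x|)_+/h^2$, which is a probability density on $\mathbb R$. The centred second difference quotient of $N(t_0,\cdot)$ at $k_0$ equals $\int\eta_h(u-k_0)\,dP$. Hence
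$$\limsup_{h\to0}\int\eta_h(u-k_0)\,dP\le\bar N''(k_0).$$
The coarea formula and (6) give
$$\liminf_{h\to0}\int\eta_h(u-k_0)|\nabla u|\,dP\ge c_I\,\sigma(s_0)^{1-1/J}.$$
By the Cauchy–Schwarz inequality,
$$\liminf_{h\to0}\int\eta_h(u-k_0)|\nabla u|^2\,dP\ge\frac{c_I^2\,\xi\,\sigma(s_0)}{f''(k_0)} .$$

**Step 2: The derivative in $t$.** Since $P(u=k_0)=0$ and mass is conserved,
$$\epsilon\le\partial_tN(t_0,k_0)=\int_{\{u>k_0\}}\partial_tu\,dP .$$
For the diffusion term in (3), approximate the indicator by a primitive of $\eta_h$ and integrate by parts. Step 1 gives
$$\lambda\int_{\{u>k_0\}}\Delta_P\Phi(u)\,dP=-\lambda\lim_{h\to0}\int\eta_h(u-k_0)\,uf''(u)|\nabla u|^2dP\le-\lambda\xi c_I^2k_0\,\sigma(s_0).$$
For the drift term, $\int\operatorname{div}_P((u-k_0)_+\nabla V)\,dP=0$ and $\int\Delta_PV\,dP=0$ give
$$\int_{\{u>k_0\}}\operatorname{div}_P(u\nabla V)\,dP=k_0\int_{\{u>k_0\}}\Delta_PV\,dP\le k_0K\sigma(s_0).$$
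The sum is non-positive because $\lambda\xi c_I^2\ge K$. This is a contradiction, so $N\le\bar N$ for all time.

**Step 3: Pointwise bounds.** If $v_\xi(1)>0$, taking $k=v_\xi(1)$ gives the lower bound in (7). If $a_\xi<f'(\infty)$, take $k=g(a_\xi)$. Then $\bar N(k)=k-1$ by Lemma 1, and so
$$\int(u_t-k)_+\,dP=N(t,k)-k+1\le0 .$$
This gives the upper bound. In the remaining cases, the respective bound is trivial. ∎

**Small $\lambda$.** For a fixed initialisation and small $\lambda$, we apply Lemma 2 with $\xi=A/\lambda$, and write $a=a_\xi$ and $v=v_\xi$. With $C_1=A\Gamma(1)$, Lemma 1 gives
$$-C_1\le\lambda f'(u_t)\le\lambda a,\qquad\lambda a\to0. \tag{8}$$
Since $\Phi(u)=\int_0^{f'(u)}g$ and $f(u)=uf'(u)-\Phi(u)$, it follows that for all $t$,
$$\lambda\int|\Phi(u_t)|\,dP\le\omega(\lambda),\qquad\lambda D_f(Q_t,P)\le2\omega(\lambda), \tag{9}$$
where
$$\omega(\lambda)=\lambda a+\int_0^{C_1}g(-x/\lambda)\,dx\longrightarrow0 .$$
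For $f\equiv0$, (9) holds with $\omega=0$.

## C Staying near the deep ensemble

A single estimate controls the mass that leaves a well in all the cases of Theorem 2.

Let $m$ be a non-degenerate local minimum of $\ell$. Choose $\gamma\in(0,1]$ and $r_0>0$ such that $B_{4r_0}(m)$ is an embedded ball on which $\nabla^2\ell\ge2\gamma I$, and
$$r_0\|\nabla\log p\|_\infty\le\tfrac12,\qquad Kr_0^2\le A\Gamma(\tfrac12).$$
For small $\lambda$, we have $\nabla^2V_t\ge\gamma I$ on this ball, and $-\nabla V_t$ points strictly inwards along $\partial B_{r_0}(m)$.

**Lemma 3.** *Let $f''>0$ and let $\lambda$ be small. Let $r:[t_0,\infty)\to(0,r_0]$ be smooth, with $-\gamma r/2\le\dot r\le0$. Then for $t\ge t_0$,*
$$Q_t(B_{3r_0}(m))\ge Q_{t_0}(B_{r(t_0)}(m))-C\int_{t_0}^tF(r(\tau))\,d\tau,$$
*where*
$$F(r)=r^{J-2}\int_{c_1r^J}^1v(s)\Gamma'(s)\,ds .$$
*The constants $c_1,C>0$ do not depend on $\lambda$, $t_0$, $t$ or $r$.*

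*Proof.* Work on a bounded time interval, where $u$ is bounded below by (4). If (V) fails, replace $g$ by a smooth, positive, increasing function on $(-\infty,f'(\infty))$ that agrees with $g$ wherever $g\ge\epsilon$, for some $\epsilon<\inf u$. This changes $g$ by at most $\epsilon$, and we let $\epsilon\to0$ at the end.

Put $G(y)=\int_0^yg$ and $\mathsf D=\partial_t-\nabla V_t\cdot\nabla$. The function $y=f'(u)$ solves $\mathcal L[y]=0$, where
$$\begin{aligned}\mathcal L[y]&=\partial_tg(y)-\lambda\Delta_PG(y)-\operatorname{div}_P(g(y)\nabla V_t)\\&=g'(y)\big(\mathsf Dy-\lambda|\nabla y|^2\big)-g(y)\,\Delta_P(\lambda y+V_t).\end{aligned}$$

**Step 1: A barrier in a moving shell.** Let $\dot z=-\nabla V_t(z)$ with $z(t_0)=m$. This path stays in $B_{r_0}(m)$. Put $\rho=|\theta-z(t)|$. For $0<\rho\le2r_0$, strong convexity gives
$$\mathsf D\rho=-\nabla\rho\cdot\big(\nabla V_t(\theta)-\nabla V_t(z)\big)\le-\gamma\rho .$$
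Define
$$d=(\rho-r)_+,\qquad\delta=\frac\gamma{4K},\qquad\bar y=a-\frac{Kd^2}\lambda .$$
In the shell $0<d<\delta r$ we have $\mathsf Dd\le-\gamma r/2$, and hence
$$\lambda\big(\mathsf D\bar y-\lambda|\nabla\bar y|^2\big)\ge K\gamma rd-4K^2d^2\ge0 .$$
In the same shell,
$$\lambda\Delta_P\bar y=-2K\Big(1+\frac{(J-1)d}\rho+d\,\nabla\rho\cdot\nabla\log p\Big)\le-K .$$
Therefore $\mathcal L[\bar y]\ge0$ there.

**Step 2: Truncation.** Let $\hat y=\min(y,\bar y)$. By (7), $y>\bar y$ is possible only where $d>0$. Near a point where $\bar y=f'(\infty)$, we have $\hat y=y$. Near any other point, $G(\bar y)$ is $C^{1,1}$.

Kato's inequality states that $\Delta_Pw_+\ge1_{\{w>0\}}\Delta_Pw$ in distributions for such functions $w$ (Kato, 1972). Apply it to $w=G(y)-G(\bar y)$, and use the Lipschitz chain rule for the first-order terms. This yields
$$\mathcal L[\hat y]\ge1_{\{y>\bar y\}}\mathcal L[\bar y]\ge0$$
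in distributions on $\{\rho<(1+\delta)r\}$.

**Step 3: The flux through the shell.** Choose a smooth non-increasing $\zeta$ that equals $1$ on $[0,1+\delta/2]$ and $0$ on $[1+3\delta/4,\infty)$. Set $\chi=\zeta(\rho/r)$. Since $\mathsf D(\rho/r)\le0$, we have $\mathsf D\chi\ge0$. Testing Step 2 against $\chi$ gives
$$\frac d{dt}\int\chi\,g(\hat y)\,dP\ge\lambda\int G(\hat y)\,\Delta_P\chi\,dP .$$
Define $c_1$ by $A\Gamma(c_1r^J)=K\delta^2r^2/4$. By our choice of $r_0$, we have $c_1r^J\le\frac12$, and $c_1$ does not depend on $r$. On the support of $\Delta_P\chi$,
$$y_-:=a-\xi\Gamma(1)\ \le\ \hat y\ \le\ a-\xi\Gamma(c_1r^J)=:y_+ .$$
Moreover, $\int\Delta_P\chi\,dP=0$ and $\int|\Delta_P\chi|\,dP\le Cr^{J-2}$. Hence
$$\frac d{dt}\int\chi\,g(\hat y)\,dP\ge-Cr^{J-2}\lambda\int_{y_-}^{y_+}g=-CA\,F(r).$$
The integral $\int\chi g(\hat y)\,dP$ is at least $Q_{t_0}(B_{r(t_0)}(m))$ at time $t_0$. At all times it is at most $Q_t(B_{3r_0}(m))$. Integrating in time proves the lemma. ∎

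We use two choices of radius. For $r\equiv r_0$, the monotonicity of $v$ and $\lambda a\to0$ give
$$F(r_0)\le Cv(c_1r_0^J)\le Cg(-c/\lambda),\qquad c=K\delta^2r_0^2/8. \tag{10}$$
If (V) fails, this is zero for small $\lambda$.

For $J\ge3$ and $r(t)=r_0e^{-\gamma(t-t_0)/2}$, Fubini's theorem gives
$$\int_{t_0}^\infty F(r(t))\,dt=\frac2\gamma\int_0^{r_0}F(r)\frac{dr}r\le C\int_0^1v(s)\Gamma'(s)s^{1-2/J}ds\le C\int_0^1v(s)\,ds. \tag{11}$$
The first inequality uses the integrability of $r^{J-3}$ at zero. The second uses $\Gamma'(s)s^{1-2/J}=1$ on $(0,\frac12]$ and $v\le2\int_0^1v$ on $[\frac12,1]$. If (C) fails, the right side of (11) tends to zero with $\lambda$, by Lemma 1.

**Proof of Theorem 2.** In case (a), set $t_\lambda=\infty$. Let $\phi$ be smooth and let $S>0$. Differentiating $\tau\mapsto\int\phi\circ\varphi^{s-\tau}dQ^\lambda_{t+\tau}$ and using (3) and (9) gives
$$\sup_{t\ge0,\ s\le S}\left|\int\phi\,dQ^\lambda_{t+s}-\int\phi\circ\varphi^s\,dQ^\lambda_t\right|\le C_{\phi,S}\,(\lambda+\omega(\lambda))\longrightarrow0. \tag{12}$$

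Choose $\gamma$ and $r_0$ to work for all the minima $m_i$, with the balls $B_{4r_0}(m_i)$ disjoint. Write $w_i=Q_0(\Theta_i)$ and fix $\epsilon>0$. Choose $t_0$ such that $Q_t^{\rm DE}(B_{r_0}(m_i))>w_i-\epsilon$ for all $i$ and all $t\ge t_0$. By (12), $Q^\lambda_{t_0}\to Q_{t_0}^{\rm DE}$ weakly. Thus $Q^\lambda_{t_0}(B_{r_0}(m_i))>w_i-\epsilon$ for small $\lambda$.

Lemma 3, together with (10) or (11), now gives for small $\lambda$
$$Q_t^\lambda(B_{3r_0}(m_i))\ge w_i-2\epsilon\qquad\text{for all $i$ and }t_0\le t\le t_\lambda .$$
For $f\equiv0$ this also holds, because characteristics cannot leave $B_{r_0}(m_i)$.

Choose $S$ such that $\varphi^S$ maps each $B_{3r_0}(m_i)$ into $B_\epsilon(m_i)$. Since $\sum_iw_i=1$, (12) implies
$$\left|\int\phi\,dQ_t^\lambda-\sum_iw_i\phi(m_i)\right|\le C_\phi\epsilon+o(1)$$
uniformly for $t_0+S\le t\le t_\lambda$. The same estimate holds for $Q_t^{\rm DE}$. On $[0,t_0+S]$, (12) compares the two flows directly. As $\epsilon$ is arbitrary,
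$$\sup_{t\le t_\lambda}\left|\int\phi\,d(Q_t^\lambda-Q_t^{\rm DE})\right|\longrightarrow0 .$$
Modulo constants, the 1-Lipschitz functions can be uniformly approximated to any accuracy by finitely many smooth ones. This gives the claim for $W_1$, and $W_2^2\le\operatorname{diam}(\Theta)\,W_1$ completes the proof. ∎

The expected loss under $Q_t^{\rm DE}$ decreases to $\min\ell+\varepsilon_0$. Since $D$ is bounded below and $\min L\to\min\ell$, Theorem 2 implies
$$\liminf_{\lambda\to0}\ \inf_{t\le t_\lambda}\ \big(L(Q_t^\lambda)-\min L\big)\ge\varepsilon_0. \tag{13}$$

## D Proof of the classification

We prove Theorem 1 in four parts.

**Necessity of the conditions.** Take a Morse loss with a non-global local minimum, so that $\varepsilon_0>0$. If (V) fails, or if $J\ge3$ and (C) fails, then (13) holds with $t_\lambda=\infty$. Hence $D$ is not reliable.

**Sufficiency of (V) and (C).** Fix any $\ell$, $\lambda$ and $Q_0$, and take $\xi$ large enough for Lemma 2. By (V), Lemma 1 and (7),
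$$0<u_-\le u_t\le u_+<\infty\qquad\text{for all }t .$$
For any $Q'=u'P$ with bounded density, convexity and the Poincaré inequality give
$$L(Q_t)-L(Q')\le\int\mu_t(u_t-u')\,dP\le C\|\nabla\mu_t\|_{L^2(P)}. \tag{14}$$
By (5) and $u_t\ge u_-$, the right side is square integrable in time. Thus $\lim_tL(Q_t)\le L(Q')$, and Appendix A gives $L(Q_t)\to\min L$.

Any weak limit point of $Q_t$ is a minimiser $u^*P$ with $u_-\le u^*\le u_+$. By strict convexity of $f$, every minimiser has absolutely continuous part $u^*P$. This part already has mass one, so the minimiser is unique. Property 3 follows.

For the rate, put $\varrho=\lambda\min_{[u_-,u_+]}f''$ and $e(t)=L(Q_t)-\min L$. Strong convexity gives
$$\frac\varrho2\|u_t-u^*\|_{L^2(P)}^2\le e(t)\le\int\mu_t(u_t-u^*)\,dP-\frac\varrho2\|u_t-u^*\|_{L^2(P)}^2\le\frac{\operatorname{Var}_P\mu_t}{2\varrho}.$$
If $C_P$ is the Poincaré constant of $P$, then (5) yields $e'\le-(2\varrho u_-/C_P)\,e$.

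**Sufficiency of (V) for $J\le2$.** Lemma 2 still gives $u_t\ge u_->0$. For bounded $u'$, the function $w=(u_t-u')p$ has mean zero and uniformly bounded Fourier coefficients. By (4), $\|w\|_{L^2}^2\le Ce^{Kt}$. Splitting the following sum at $|n|=e^{Kt}$ gives
$$\sum_{n\in\mathbb Z^J\setminus\{0\}}\frac{|\hat w(n)|^2}{|n|^2}\le C(1+t).$$
Hence (14) holds with $C\sqrt{1+t}$ in place of $C$. If $L(Q_t)-L(Q')\ge\epsilon>0$ for all $t$, then (5) gives $\frac d{dt}L(Q_t)\le-c\epsilon^2/(1+t)$. This is impossible because $L$ is bounded below. So $L(Q_t)\to\min L$.

**Property 3 implies (V) and (C).** Take a Morse loss with a unique global minimiser, and let $\lambda$ be small. Let $uP$ be a generalised posterior with $u>0$ almost everywhere, and let $V$ be its potential as in (2). Bounded, mean-zero perturbations supported on $\{1/n\le u\le n\}$ show that
$$V+\lambda f'(u)=c_*\qquad\text{almost everywhere},$$
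for some constant $c_*$.

Suppose that (V) fails. Then $c_*\ge\max V+\lambda f'(0+)$. The set $\{u\le2\}$ has prior mass at least $\frac12$, and on it $V\ge c_*-\lambda f'(2)$. Hence $P(\ell\ge\max\ell-C\lambda)\ge\frac12$, which is false for small $\lambda$.

Suppose that (V) holds and (C) fails. Then $f'(\infty)<\infty$ and $c_*\le\min V+\lambda f'(\infty)$, so
$$V-\min V\le\lambda\big(f'(\infty)-f'(u)\big).$$
For small $\lambda$, $V$ is uniformly strongly convex near the global minimiser of $\ell$, and is bounded away from $\min V$ elsewhere. Therefore $P(V-\min V\le h)\le Ch^{J/2}$ for all $h>0$. It follows that
$$1=\int_0^\infty P(u>s)\,ds\le\frac12+C\lambda^{J/2}\int_{1/2}^\infty\big(f'(\infty)-f'(s)\big)^{J/2}ds ,$$
which is again false for small $\lambda$. ∎

## E Proof of the Arrhenius law

We prove Theorem 3. Let $c$ be the constant in Theorem 2(b). If $T_\varepsilon(\lambda)g(-c/\lambda)\to0$ along a sequence $\lambda\to0$, then (13) with $t_\lambda=T_\varepsilon(\lambda)$ contradicts $\varepsilon<\varepsilon_0$. This proves the lower bound, after decreasing $c$.

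For the upper bound, we follow a small fraction of the mass for a short time. We show that it spreads over a set where the loss is high, which forces dissipation. Constants below do not depend on $\lambda$ or $t$.

Normalise $\min\ell=0$. By (9), for small $\lambda$,
$$\int\ell\,dQ_t\ge\varepsilon/2\qquad\text{for }t<T_\varepsilon .$$

**Step 1: A density level.** Put $\eta=\varepsilon/80$ and $M=16\max\ell/\varepsilon$, so that $M\ge16$. Apply the mean value theorem to $x\mapsto\log g(-x/\lambda)$. It provides $x\in[\eta,2\eta]$ such that $k=g(-x/\lambda)$ and $\nu=\lambda kf''(k)$ satisfy
$$\frac\eta\nu=\log\frac{g(-\eta/\lambda)}{g(-2\eta/\lambda)}. \tag{15}$$
For small $\lambda$ we have $Mk\le1$. Condition (G) gives
$$2\eta\ge\lambda\int_k^{2k}f''\ge\frac{c_0\nu}2,\qquad\lambda\int_0^ksf''(s)\,ds\le\frac{\nu k}{c_0\beta}. \tag{16}$$
In particular, $\nu\le C$.

**Step 2: A fraction of the mass.** Let $\tau\in(0,1]$, to be fixed shortly, and let $\tau\le t<T_\varepsilon$. On $[t-\tau,t]$, let $\tilde u$ solve (3) with the same potentials as $u$, starting from $Mk\,u_{t-\tau}$. Then $\tilde u\le u$, and $h=\tilde u/(Mk)$ is a probability density with respect to $P$. By (8) and (16),
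$$\lambda|\Phi(\tilde u)-\Phi(k)|\le Ck+(\lambda a+2\eta)\,\tilde u .$$
Testing (3) against $\ell$ shows that the time derivative of $\int\ell h\,dP$ is bounded in absolute value by a constant. We can therefore fix $\tau$, independently of $\lambda$ and $t$, so that
$$\int\ell\,h_t\,dP\ge\varepsilon/4. \tag{17}$$

**Step 3: Spreading.** This step is the classical smoothing argument for fast diffusion (Vázquez, 2006). Put $H=\max(h,1)$ and $Y=\int(h-1)_+^2\,dP$. Where $h\ge1$, condition (G) gives $\lambda\Phi'(\tilde u)\ge c_0\nu(Mh)^{\beta-1}$. Hence
$$\begin{aligned}Y'&=-2\lambda\int_{\{h>1\}}\Phi'(\tilde u)|\nabla h|^2\,dP+\int(h^2-1)_+\,\Delta_PV\,dP\\&\le-c\nu\int\big|\nabla H^{(1+\beta)/2}\big|^2dP+K(Y+2).\end{aligned}$$
Let $q=(1+\beta)J/(J-2)>2$ and $b=\beta-1+2/J>0$. Since $\int H\,dP\le2$, Hölder's inequality gives $Y\le2\|H\|_q^{q/(q-1)}$. As $(1+\beta)(q-1)/q=1+b$, the Sobolev inequality then gives
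$$cY^{1+b}\le\|H\|_q^{1+\beta}\le C\int\big|\nabla H^{(1+\beta)/2}\big|^2dP+C(Y+1).$$
Thus $Y'\le-c\nu Y^{1+b}+C(Y+1)$. Whenever $Y$ exceeds a sufficiently large multiple of $\nu^{-1/b}$, this implies $Y'\le-\frac c2\nu Y^{1+b}$. Whatever the initial value of $Y$, after time $\tau$ we therefore have
$$\int h_t^2\,dP\le C\nu^{-1/b}. \tag{18}$$

**Step 4: Dissipation.** Let $E=\{\ell\ge5\eta,\ h_t\ge1/M\}$. The complement of $E$ contributes at most $5\eta+\max\ell/M=\varepsilon/8$ to the integral in (17). Hence $\int_Eh_t\,dP\ge c$. By (18) and the Cauchy–Schwarz inequality, $P(E)\ge c\nu^{1/b}$.

On $E$ we have $u_t\ge k$, and so $\mu_t\ge3\eta-o(1)$. On the fixed non-empty open set $\{\ell<\eta\}$, (8) gives $\mu_t\le\eta+o(1)$. For small $\lambda$, therefore,
$$\operatorname{Var}_P\mu_t\ge\eta^2P(E)\,P(\ell<\eta)\ge c\nu^{1/b}.$$
Combining (5), (8) and the Poincaré inequality gives
$$-\frac d{dt}L(Q_t)\ge c\,\nu^{1/b}g(-C_1/\lambda)\qquad\text{for }\tau\le t<T_\varepsilon .$$
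Since $L(Q_0)-\min L\le C$, we obtain $T_\varepsilon\le1+C\nu^{-1/b}/g(-C_1/\lambda)$. Substituting (15) completes the proof. ∎

## F Rényi regularisation

We prove Proposition 4. Up to a positive factor, the Rényi divergence is
$$D(Q)=\frac{\log Z(Q)}{\alpha(\alpha-1)},\qquad Z(Q)=\int u^\alpha\,dP\le1 .$$
It is convex and satisfies the data processing inequality. Its WGF is (3) for the $\alpha$-divergence, with $V_t=\ell$ and with $\lambda$ replaced by $\lambda_t=\lambda/Z(Q_t)\ge\lambda$.

The bounds (4) keep $\lambda_t$ bounded on finite intervals, so Appendix A applies with $\mu_t=\ell+\lambda_tf'(u_t)$. Lemma 2 also applies, since its proof only needs $\lambda_t\xi\ge A$.

If $J\le2/(1-\alpha)$, the generator satisfies (V) and (C). The density is then bounded above and below uniformly in time, and (14) proves reliability.

Now let $J>2/(1-\alpha)$, so that $J\ge3$ and (C) fails. Take a Morse loss with $\min\ell=0$ and a local minimum $m$ with $\ell(m)>0$. Using Lemma 1, fix $\lambda$ so small that
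$$\min L<\ell(m)/4\qquad\text{and}\qquad\int_0^1v\le\tfrac12 .$$
For $r_1\le r_0$, choose an initialisation with $u_0\ge\frac12$ and $Q_0(B_{r_1}(m))\ge\frac12$. Then $N(0,k)\le(k-\frac12)_+\le\bar N(k)$. So (7) holds for every $r_1$, and
$$\lambda_t\le\Lambda:=\lambda\,v(1)^{-\alpha}<\infty .$$

The proof of Lemma 3 now applies with the same $\bar y$ and with $\delta=\gamma\lambda/(4K\Lambda)$. Indeed, in this thinner shell,
$$\lambda\big(\mathsf D\bar y-\lambda_t|\nabla\bar y|^2\big)\ge K\gamma rd-4K^2d^2\Lambda/\lambda\ge0,\qquad\lambda_t\Delta_P\bar y\le-K .$$
The constants depend on $\lambda$, but not on $r_1$. With $r(t)=r_1e^{-\gamma t/2}$, the mass lost from the well is at most $C\int_0^{r_1}F(r)\,dr/r$. The integral in (11) is finite, so this bound is below $\frac14$ for small $r_1$. Since $\ell\ge\ell(m)$ on $B_{3r_0}(m)$ and $D\ge0$,
$$L(Q_t)\ge\ell(m)/4>\min L\qquad\text{for all }t\ge0 .$$
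Hence $D$ is not reliable. ∎
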